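\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mCor}{\operatorname{mCor}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{The Sample Complexity of Discovering and Measuring\\ Potential Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypercontractivity coefficient $s(X;Y)$ responds to dependence that is confined to a rare regime, and for this reason it has been proposed as a measure of \emph{potential} correlation. We ask what this sensitivity costs in samples when no value of $X$ or $Y$ is rarer than $1/k$. We show that (i) with $k^{1+\gamma}$ samples, $0\le\gamma\le1$, the minimax error in estimating $s$ tends to exactly $(1-\gamma)/2$; (ii) deciding between $s\le a$ and $s\ge b$ takes $k^{1+(1-b)/(1-a)+o(1)}$ samples for every $a>0$, but only $k^{1+(1-b)/2+o(1)}$ samples for $a=0$; (iii) a perturbation of spectral norm $k^{-\gamma/2}$ leaves at least a fraction $\gamma$ of the gap $1-s$, up to a vanishing error, and this fraction is sharp; and (iv) a histogram estimator with $n^{\beta}$ bins per axis, $0<\beta<1$, is consistent for every pair of real random variables if and only if $\beta\le1/2$.
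\end{abstract}

\section{Introduction}

Some associations are strong but seldom active. Suppose that a drug produces a characteristic response in the carriers of one genotype out of $k$ equally common ones. We need about $k$ patients to meet a carrier at all. How many do we need to notice that the response depends on the genotype? How many do we need to say how strong the dependence is?

Kim, Gao, Kannan, Oh and Viswanath \cite{Kim} call such a dependence a \emph{potential correlation}. They give axioms for measuring it, and show that these are satisfied by the square root of the hypercontractivity coefficient \cite{AG,AGKN}
\begin{equation}\label{eq:def}
s(X;Y)\;=\;\sup_{r_x:\;0<D(r_x\|p_x)<\infty}\frac{D(r_y\|p_y)}{D(r_x\|p_x)} .
\end{equation}
Here $p_x,p_y$ are the marginals, $r_y$ is the output of the channel $p_{y|x}$ on input $r_x$, and an empty supremum is zero. The coefficient is also known as the strong data processing constant. It is the initial slope of the information bottleneck curve.

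Little is known about estimating it. The estimator of \cite{Kim} is shown there to be consistent, up to a quantization error, for a fixed discrete $X$. That proof uses oracle access to $p_{xy}/(p_xp_y)$ and assumes that the maximizer in \eqref{eq:def} has a bounded likelihood ratio and stays away from $p_x$. Other procedures appear in work on the onset of learning in the information bottleneck \cite{WFCT,NS}. Shamir, Sabato and Tishby \cite{SST} bound the additive error of the empirical mutual informations in the bottleneck problem, but additive bounds do not control a ratio whose denominator can vanish. We know of no earlier minimax analysis of $s$.

We determine how the number of samples grows with the rarity of the regime. The lower bounds adapt moment matching, which is the standard method for entropy and other symmetric properties of a single distribution \cite{RRSS,Val,WY}. The upper bounds have to control all inputs $r_x$ simultaneously and in relative error, using a table in which almost every cell is empty. For this we prove a deterministic stability theorem.

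Our {\bf main contributions} are as follows. In the first three, no value of $X$ or $Y$ is rarer than $1/k$.
\begin{itemize}
\item We find the limit of the minimax risk. Measuring $s$ to a fixed accuracy $\varepsilon<1/2$ takes $k^{2-2\varepsilon+o(1)}$ samples, while $k^{1+o(1)}$ suffice for maximal correlation (Section~\ref{sec:measure}).
\item We find the exponent for testing $s\le a$ against $s\ge b$, for all $0\le a<b<1$. It is discontinuous at $a=0$: discovering a potential correlation is polynomially cheaper than certifying that it is not small (Section~\ref{sec:discover}).
\item We give an asymptotically sharp bound on how much a perturbation of small spectral norm can increase $s$ (Section~\ref{sec:stable}).
\item We find the worst-case bias of the histogram version of the estimator of \cite{Kim}. We show that it is consistent with no assumption on the distribution up to $n^{1/2+o(1)}$ bins per axis, and that the exponent $1/2$ cannot be raised (Section~\ref{sec:estimator}).
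\end{itemize}
All the results concern sample size. We make no claim that the procedures are computationally efficient.

\section{Sample complexity of potential correlations}

\subsection{Distributions of bounded rarity}

Let $\cP_k$ be the set of distributions on $[k]\times[k]$ under which each value of $X$ and each value of $Y$ has probability either zero or at least $1/k$. Values of probability zero are discarded. We write $s(P)$ for \eqref{eq:def} and $\mCor(P)$ for the maximal correlation, which is the second singular value of the matrix $[P(x,y)/\sqrt{p_x(x)p_y(y)}\,]$. We observe $n$ i.i.d.\ samples from $P$ and do not know its marginals. Logarithms are natural, and $\omega_k=\log\log k/\log k$.

The hardest instances have only one rare regime.

\begin{Example}\label{ex:row}
Let $u_k$ be the uniform distribution on $[k]$ and $e_1$ the point mass at $1$. For a distribution $\mu$ on $[k]$, put
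\[
P_\mu(1,y)=\frac{\mu(y)}{k},\qquad P_\mu(x,y)=\frac{1-\mu(y)}{k(k-1)}\quad(x\ge2).
\]
Both marginals are uniform, $\mu\mapsto P_\mu$ is affine, and $P_{u_k}$ is a product distribution. Since $s$ is convex in the channel, and since we may take $r_x=e_1$ in \eqref{eq:def},
\begin{equation}\label{eq:row}
s\big(P_{(1-\lambda)u_k+\lambda\mu}\big)\le\lambda\quad(0\le\lambda\le1),\qquad\qquad s(P_\mu)\ge1-\frac{H(\mu)}{\log k},
\end{equation}
where $H$ is the Shannon entropy.
\end{Example}

\subsection{Measuring a potential correlation takes almost $k^2$ samples}\label{sec:measure}

\begin{Theorem}\label{thm:risk}
Let $k\to\infty$ and $\log n/\log k\to1+\gamma$, where $0\le\gamma\le1$. Then
\[
\inf_{\hat\theta}\sup_{P\in\cP_k}\E\big|\hat\theta-s(P)\big|\to\frac{1-\gamma}{2},
\qquad
\inf_{\hat\theta}\sup_{P\in\cP_k}\E\big|\hat\theta-\sqrt{s(P)}\big|\to\frac{\sqrt{1-\gamma}}{2},
\]
where the infima are over all estimators based on $n$ samples.
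\end{Theorem}

So a fixed accuracy $\varepsilon<1/2$ costs $k^{2-2\varepsilon+o(1)}$ samples for $s$, and $k^{2-4\varepsilon^2+o(1)}$ samples for the measure $\sqrt s$ of \cite{Kim}. In comparison, Proposition~\ref{prop:sample} below shows that $O(\varepsilon^{-2}k\log k)$ samples suffice for maximal correlation.

\subsection{Discovering a potential correlation is cheaper}\label{sec:discover}

Let $N_k(a,b)$ be the least $n$ for which some test, possibly randomized, decides between $s(P)\le a$ and $s(P)\ge b$ with error probability at most $1/3$, for every $P\in\cP_k$ satisfying one of the two hypotheses. For $a=0$ the null hypothesis is independence.

\begin{Theorem}\label{thm:test}
For fixed $0\le a<b<1$,
\[
\lim_{k\to\infty}\frac{\log N_k(a,b)}{\log k}=
\begin{cases}
1+\dfrac{1-b}{1-a}&\text{if }a>0,\\[2.5mm]
1+\dfrac{1-b}{2}&\text{if }a=0.
\end{cases}
\]
\end{Theorem}

For example, about $k^{5/4}$ samples separate $s\ge1/2$ from independence. More than $k^{3/2}$ are needed to separate it from $s\le a$, however small the fixed $a>0$ is. Under exact independence, any excess of repeated $Y$-values within a rare regime is evidence of dependence. Once $a>0$, a small part of the mass in that regime can reproduce the whole pattern of repetitions. A related gap between exact and tolerant testing is known for uniformity testing in total variation \cite{Pan,VV}.

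The lower bounds in Theorems~\ref{thm:risk} and~\ref{thm:test} use only Example~\ref{ex:row}. They therefore hold even if the marginals and the location of the rare regime are known.

\subsection{Stability under spectral perturbations}\label{sec:stable}

Let $P$ and $Q$ be joint distributions on the same finite alphabets. Call $Q$ \emph{$\eta$-close} to $P$ if the marginals satisfy $|q_x/p_x-1|\le\eta$ and $|q_y/p_y-1|\le\eta$ everywhere, and
\begin{equation}\label{eq:close}
\big|\E_Q[F(X)G(Y)]-\E_P[F(X)G(Y)]\big|\le\eta\,\|F\|_{L^2(p_x)}\|G\|_{L^2(p_y)}\quad\text{for all }F,G.
\end{equation}
Condition \eqref{eq:close} says that the matrix $[(Q-P)(x,y)/\sqrt{p_x(x)p_y(y)}\,]$ has spectral norm at most $\eta$.

\begin{Theorem}\label{thm:stable}
There is a universal constant $C$ with the following property. Let $k\ge C$, $0\le\gamma\le1$ and $\min_xp_x(x)\ge1/k$. If $Q$ is $k^{-\gamma/2}$-close to $P$, then
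\[
1-s(Q)\;\ge\;\gamma\,\big(1-s(P)\big)-C\omega_k .
\]
\end{Theorem}

The factor $\gamma$ is the best possible at every value of $s(P)$.

\begin{Example}\label{ex:sharp}
Fix $t\in[0,1]$ and $\gamma\in(0,1)$, and put $m=\lceil2k^\gamma\rceil$. Let $\mu=te_1+(1-t)u_k$ and $\mu'=te_1+(1-t)u_m$. The matrix $k(P_{\mu'}-P_\mu)$ has rank at most one and norm at most $\sqrt2\,\|\mu'-\mu\|_2\le\sqrt{2/m}$. Hence $P_{\mu'}$ is $k^{-\gamma/2}$-close to $P_\mu$. By \eqref{eq:row}, $s(P_\mu)\to t$ and $1-s(P_{\mu'})\le\gamma(1-t)+o(1)$.
\end{Example}

\begin{Remark}
Take $P=q_x\otimes q_y$ and write $\rho=\mCor(Q)$. Theorem~\ref{thm:stable} gives $s(Q)\le\log(k\rho^2)/\log k+C\omega_k$ when $k\rho^2\ge1$. This is the range in which the bound $s(Q)\le k\rho^2$ of Makur and Zheng \cite{MZ} says nothing. A logarithmic loss between spectral and entropic constants is familiar for Markov chains \cite{DSC}, and a similar ratio of logarithms is the exact constant in a mean-field entropy inequality of Bristiel and Caputo \cite{BC}. What matters here is that $P$ is arbitrary. The perturbation argument of Holley and Stroock \cite{HS} would need $Q\ge cP$ entrywise, which fails for a sparse empirical table.
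\end{Remark}

\section{The histogram estimator}\label{sec:estimator}

The estimator of \cite{Kim} maximizes $\sum_jv_j\log v_j\big/\sum_iw_i\log w_i$ over nonnegative sample weights $w_i$ with mean one. Here $v_j=\frac1n\sum_iA_{ji}w_i$, and $A_{ji}$ is an estimate of $p_{xy}(X_i,Y_j)/(p_x(X_i)p_y(Y_j))$, which in \cite{Kim} is a kernel estimate. Suppose instead that $A$ is computed from the empirical table $\hat P$. Then $v$ depends only on the averages of $w$ over the values of $X$, and by Jensen's inequality it is optimal to replace $w$ by these averages. The optimal value of the program is therefore $s(\hat P)$.

\subsection{Bias of estimation}

We start from a routine consequence of matrix concentration.

\begin{Proposition}\label{prop:sample}
Let $P\in\cP_k$ and $0<\eta<1$. With probability at least $1-6k\exp(-n\eta^2/(4k))$, the table $\hat P$ is $\eta$-close to $P$ and $|\mCor(\hat P)-\mCor(P)|\le2\eta$.
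\end{Proposition}

\begin{Theorem}\label{thm:plugin}
There is a universal constant $C$ with the following property. Let $k\ge C$, $n\ge k\log^6k$ and $\gamma=\min\{1,\log(n/k)/\log k\}$. For every $P\in\cP_k$, with probability at least $1-n^{-2}$,
\[
s(P)-\frac{10}{\log k}\;\le\;s(\hat P)\;\le\;s(P)+(1-\gamma)\big(1-s(P)\big)+C\omega_k .
\]
\end{Theorem}

The upper bound is attained in the limit by $P_\mu$ of Example~\ref{ex:sharp}, because the first row of its empirical table has entropy at most $(\gamma(1-t)+o(1))\log k$. The worst-case error of $s(\hat P)$ thus tends to $1-\gamma$, which is twice the minimax risk. The shifted estimator $s(\hat P)-(1-\gamma)/2$ is asymptotically minimax.

\subsection{Consistency for arbitrary distributions}

Let $(X,Y)$ have any distribution on $\mathbb R^2$. Take $2n$ samples, and break ties in each coordinate independently at random. Use the first $n$ samples to cut each axis into $k_n$ bins, at the order statistics of ranks $\lfloor in/k_n\rfloor$, $1\le i<k_n$. Let $\hat s_n$ be the coefficient of the $k_n\times k_n$ table formed by the other $n$ samples.

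\begin{Theorem}\label{thm:consistent}
Suppose that $k_n\to\infty$ and $\log k_n/\log n\to\beta\in[0,1)$, and write $s=s(X;Y)$.
\begin{enumerate}
\item[(a)] If $\beta\le1/2$, then $\hat s_n\to s$ almost surely.
\item[(b)] If $\beta>1/2$, then almost surely
\[
\max\{s,\,2-1/\beta\}\le\liminf_n\hat s_n\le\limsup_n\hat s_n\le s+(2-1/\beta)(1-s).
\]
In particular, $\hat s_n\to2-1/\beta>0$ when $X$ and $Y$ are independent.
\end{enumerate}
\end{Theorem}

Part (a) needs no density, so it covers the singular distributions in Axiom~6 of \cite{Kim}. The resolution it allows is essentially the one used for the maximal information coefficient, where grids have $n^{1-\varepsilon}$ cells \cite{Reshef}. Part (b) describes spurious potential correlation. With $n^{2/3}$ bins and independent data, $\hat s_n\to1/2$, although the maximal correlation of the same table tends to zero by Proposition~\ref{prop:sample}.

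\section{Proofs}

The proofs of Theorem~\ref{thm:stable}, Proposition~\ref{prop:sample} and Theorem~\ref{thm:plugin} do not rely on the other theorems. We use the standard fact that neither $s$ nor $\mCor$ increases when $X$ and $Y$ are passed through separate channels. Put
\[
\phi(u)=u\log u-u+1,\qquad d(u,v)=u\log(u/v)-u+v\ \ge0\qquad(u\ge0,\ v>0),
\]
and recall that
\begin{equation}\label{eq:phi}
\frac{(u-1)^2}{2\max\{u,1\}}\le\phi(u)\le(u-1)^2 .
\end{equation}
For nonzero $f\ge0$, let $\Ent f=\E\,d(f,\E f)=\min_{c>0}\E\,d(f,c)$ and $Tf(y)=\E[f(X)\mid Y=y]$. Subscripts indicate the distribution when needed. If $\E f=1$, then $\Ent f=\E\phi(f)$. Definition \eqref{eq:def} reads $s=\sup_f\Ent(Tf)/\Ent f$. On finite alphabets we may, by continuity, restrict the supremum to nonconstant $f>0$ with mean one.

\subsection{Proof of Theorem~\ref{thm:risk}}

For $\gamma=0$, the constant $1/2$ attains both limits. Let $\gamma>0$. By Theorem~\ref{thm:plugin}, uniformly in $P$ and with probability $1-o(1)$, the value $s(P)$ is within $o(1)$ of the interval $[(s(\hat P)-1+\gamma)_+,\,s(\hat P)]$. This interval has length at most $1-\gamma$, and its image under the square root has length at most $\sqrt{1-\gamma}$. The two midpoints give the upper bounds.

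For the lower bounds we use the following lemma. Call two priors on $\cP_k$ \emph{indistinguishable} if the total variation distance between the laws they induce on the $n$ samples tends to zero as $k\to\infty$.

\begin{Lemma}\label{lem:priors}
Fix $t\in[0,1)$, $\gamma\in(0,1)$ and $\varepsilon>0$, and let $n\le k^{1+\gamma}$. There are two indistinguishable priors such that, for large $k$, the first is supported on $\{s\le t+\varepsilon\}$ and the second on $\{s\ge1-\gamma(1-t)-\varepsilon\}$.
\end{Lemma}

Suppose that a parameter is at most $\theta_0$ under one prior and at least $\theta_1$ under an indistinguishable one. Since $(\hat\theta-\theta_0)_++(\theta_1-\hat\theta)_+\ge\theta_1-\theta_0$, the two Bayes risks of any estimator sum to at least $(\theta_1-\theta_0)(1-o(1))$. For $\gamma<1$, apply the lemma with $t=0$ and with $\gamma+\varepsilon$ in place of $\gamma$. The two minimax risks are then asymptotically at least $(1-\gamma-3\varepsilon)/2$ and $(\sqrt{1-\gamma-2\varepsilon}-\sqrt\varepsilon)/2$. Let $\varepsilon\to0$. For $\gamma=1$ there is nothing to prove. \qed

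\subsubsection{Reduction to one row}

\begin{Lemma}\label{lem:reduce}
Fix $t\in[0,1)$ and let $m=n/k\to\infty$. Let $\nu_0,\nu_1$ be random distributions on $[k]$ with $m\,\E\|\nu_h-u_k\|_2^2\to0$ for $h=0,1$. Suppose that the unconditional laws of $\lfloor2m\rfloor$ draws from $\nu_0$ and from $\nu_1$ are at total variation distance $o(1)$. Then the priors $P_{te_1+(1-t)\nu_h}$, $h=0,1$, are indistinguishable.
\end{Lemma}

\begin{proof}
Let $\mu=te_1+(1-t)\nu$ and $\bar\mu=te_1+(1-t)u_k$. Let $P'$ agree with $P_\mu$ in the first row and with $P_{\bar\mu}$ in all other rows. Since $1-\bar\mu(y)\ge(1-t)(k-1)/k$,
\[
D(P_\mu\|P')\le\chi^2(P_\mu\|P')=\frac1k\sum_y\frac{(\mu(y)-\bar\mu(y))^2}{1-\bar\mu(y)}\le\frac2k\|\nu-u_k\|_2^2 .
\]
By the inequalities of Pinsker and Jensen, replacing $P_\mu$ by $P'$ changes the law of the samples under either prior by at most $(m\,\E\|\nu_h-u_k\|_2^2)^{1/2}=o(1)$. Now $n$ samples from $P'$ can be generated from $\mathrm{Bin}(n,(1-t)/k)$ draws of $\nu$, together with randomness that does not depend on $\nu$. By Chebyshev's inequality, more than $2m$ draws are needed with probability at most $1/m$.
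\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:priors}}

We may take $n=\lfloor k^{1+\gamma}\rfloor$; put $m=n/k$. Choose $\gamma'\in(\gamma,1)$ with $\gamma'<\gamma+\varepsilon/2$. Choose integers $J,R\ge2$ with $(J+1)(\gamma'-\gamma)>\gamma'$ and $2/(R-1)\le\varepsilon$.

\emph{Two lists with equal power sums.} Write
\[
\prod_{j=2}^J(R^j-z)=\sum_{i=0}^{J-1}(-1)^ic_iz^i,\qquad Z=\sum_{i\text{ even}}c_iR^i .
\]
The $c_i$ are positive integers. Let the list $\pi^{(1)}$ contain $c_i$ copies of $R^i/Z$ for each even $i$, and let $\pi^{(0)}$ contain $c_i$ copies of $R^i/Z$ for each odd $i$. Setting $z=R^j$ gives
\begin{equation}\label{eq:power}
\sum_l\big(\pi^{(0)}_l\big)^j=\sum_l\big(\pi^{(1)}_l\big)^j,\qquad2\le j\le J .
\end{equation}
The list $\pi^{(1)}$ sums to one. Let $\lambda$ be the sum of $\pi^{(0)}$. Setting $z=\pm R$ shows that $\lambda<1$ and
\[
1-\lambda\ge\frac{1-\lambda}{1+\lambda}=\prod_{j=2}^J\frac{1-R^{1-j}}{1+R^{1-j}}\ge1-\frac2{R-1}.
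\]
Hence $\lambda\le\varepsilon$.

\emph{The priors.} Divide $[k]$ into $B=\lceil k^{\gamma'}\rceil$ blocks whose sizes differ by at most one. Each block $I$ has $u_k(I)\le2/B$. Fix $h\in\{0,1\}$. Independently in each block, put each weight $\pi^{(h)}_l$ at an independent uniform point of the block, and spread the remaining mass uniformly over the block. This gives a random distribution $\nu_{h,I}$ on $I$. Set $\nu_h=\sum_Iu_k(I)\nu_{h,I}$ and $\mu_h=te_1+(1-t)\nu_h$.

We have $\mu_0\ge(1-t)(1-\lambda)u_k$, so $s(P_{\mu_0})\le t+\varepsilon$ by \eqref{eq:row}. The distribution $\nu_1$ has $O(B)$ atoms, so $H(\mu_1)\le(1-t)\gamma'\log k+O(1)$. By \eqref{eq:row}, $s(P_{\mu_1})\ge1-\gamma(1-t)-\varepsilon$ for large $k$.

\emph{Indistinguishability.} We check the hypotheses of Lemma~\ref{lem:reduce}. First, $m\|\nu_h-u_k\|_2^2\le m\max_y\nu_h(y)\le2m/B\to0$.

A draw from $\nu_h$ selects a block $I$ with probability $u_k(I)$. It then selects index $l$ with probability $\pi^{(h)}_l$, or no index with the remaining probability. Partition the draws in a block by their indices, with each unindexed draw in a class of its own; this is Kingman's paintbox partition \cite{King}. After averaging over $\nu_h$, the classes receive independent uniform points of the block. So the law of the draws in a block is determined by the law of this partition.

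For a fixed partition $\sigma$ of these draws, the probability that $\sigma$ refines the paintbox partition is
\[
\prod_{S\in\sigma,\ |S|\ge2}\ \sum_l\big(\pi^{(h)}_l\big)^{|S|}.
\]
These probabilities determine the law of the partition by M\"obius inversion. By \eqref{eq:power}, they do not depend on $h$ if the block receives at most $J$ draws. The probability that some block receives more than $J$ of the $\lfloor2m\rfloor$ draws is at most $B(4m/B)^{J+1}$, which tends to zero by the choice of $J$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

\emph{The case $a>0$.} Let $(1-b)/(1-a)<\gamma<1$ and $n=\lceil k^{1+\gamma}\rceil$. By Theorem~\ref{thm:plugin}, with high probability $s(\hat P)\le1-\gamma(1-a)+o(1)$ under the null, and $s(\hat P)\ge b-o(1)$ under the alternative. Since $1-\gamma(1-a)<b$, thresholding $s(\hat P)$ succeeds. If instead $0<\gamma<(1-b)/(1-a)$, apply Lemma~\ref{lem:priors} with $t=a-\varepsilon$. For small $\varepsilon$ the two priors are supported on $\{s\le a\}$ and $\{s\ge b\}$, so no test succeeds with at most $k^{1+\gamma}$ samples.

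\emph{The case $a=0$, lower bound.} Let $0<\gamma<(1-b)/2$, $n=\lfloor k^{1+\gamma}\rfloor$, $m=n/k$ and $N=\lfloor k^{1-b}\rfloor$. Take $\nu_0=u_k$, and let $\nu_1$ be the empirical distribution of $N$ independent uniform points. Then $s(P_{\nu_0})=0$ and $s(P_{\nu_1})\ge b$ by \eqref{eq:row}, and $\E\|\nu_1-u_k\|_2^2\le1/N$. Except with probability $2m^2/N=o(1)$, the $\lfloor2m\rfloor$ draws from $\nu_1$ use distinct indices in $[N]$, and in that case they are i.i.d.\ uniform. Lemma~\ref{lem:reduce} with $t=0$ applies.

\emph{The case $a=0$, upper bound.} We need the following lemma, which locates a rare regime when $s$ is large and $\mCor$ is small.

\begin{Lemma}\label{lem:rect}
Fix $0<\lambda<b<1$ and $c>0$, and put $\kappa=(b-\lambda)/4$. Let $k$ be large enough in terms of these constants. If $P\in\cP_k$, $s(P)\ge b$ and $\mCor(P)\le k^{-c}$, then there are sets $A,B$ with
\[
0<p_x(A)\le k^{-c},\qquad p_y(B)\le p_x(A)^\lambda,\qquad\Prob(Y\in B\mid X\in A)\ge\kappa .
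\]
\end{Lemma}

Fix $\gamma\in((1-b)/2,1)$, and choose $\lambda\in(0,b)$ with $2\gamma>1-\lambda$. The test uses three batches of $n=\lceil k^{1+\gamma}\rceil$ samples.

\emph{First batch.} Reject independence if $\mCor(\hat P)>k^{-\gamma/4}/2$. Apply Proposition~\ref{prop:sample} with $\eta=k^{-\gamma/3}$. This step rejects with probability $o(1)$ under the null, and with probability $1-o(1)$ if $\mCor(P)>k^{-\gamma/4}$. It remains to handle alternatives with $\mCor(P)\le k^{-\gamma/4}$.

We also use this batch to flatten the marginals, as in \cite{DK}. In all later samples, replace $x$ by one of $\lceil k\hat p_x(x)\rceil$ copies of $x$, chosen uniformly at random, and do the same independently for $y$. With probability $1-o(1)$ all estimated marginal probabilities are correct within a factor of two, and we condition on this event. Every new value then has probability in $[1/(3k),2/k]$. Since the copies can be merged again, $s$ and $\mCor$ are unchanged. From now on $P\in\cP_{3k}$ is the flattened distribution.

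\emph{Second and third batches.} For a nonempty set $A$ of $X$-values and $1\le j\le n$, consider the first $j$ samples of the second batch with $X\in A$, or all such samples if there are fewer. Let $B_j(A)$ be the set of their $Y$-values. Let $Z(A,j)$ count the samples of the third batch in $A\times B_j(A)$. Reject if, for some $A$ and $j$,
\[
Z(A,j)\ge z(A,j):=\frac{24\,n|A|j}{k^2}+10|A|\log k .
\]

Under the null, given the second batch, $Z(A,j)$ is binomial with mean at most $4n|A|j/k^2$. A binomial variable satisfies $\Prob(Z\ge z)\le2^{-z}$ for $z\ge6\,\E Z$. Hence the probability of rejecting is at most $n\sum_{i\ge1}(3k)^ik^{-6i}=o(1)$.

Under the alternative, take $A,B$ from Lemma~\ref{lem:rect}, applied with $3k$ and $c=\gamma/8$. Put
\[
\alpha=p_x(A),\qquad N=3k\alpha^\lambda,\qquad j=\lfloor\min\{N,n\alpha/2\}\rfloor .
\]
Then $1/(3k)\le\alpha\le k^{-c}$, $|A|\le3k\alpha$, $|B|\le N$ and $j\to\infty$. Let $\nu$ be the law of $Y$ given $X\in A$. With probability $1-o(1)$ the second batch has at least $j$ samples with $X\in A$, and their $Y$-values are i.i.d.\ from $\nu$.

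The set $B^*=\{y\in B:\nu(y)\ge\kappa/(2N)\}$ has $\nu(B^*)\ge\kappa/2$. Call a draw a success if it is a new element of $B^*$, or if the elements of $B^*$ seen before it already have $\nu$-mass at least $\kappa/4$. Given the past, each draw is a success with probability at least $\kappa/4$. So with probability $1-o(1)$ there are at least $\kappa j/8$ successes among the first $j$ draws, and then
\[
\nu(B_j(A))\ge\min\Big\{\frac\kappa4,\ \frac{\kappa j}{8}\cdot\frac{\kappa}{2N}\Big\}=\frac{\kappa^2j}{16N}.
\]
On this event the conditional mean $\bar z$ of $Z(A,j)$ is at least $n\alpha\kappa^2j/(16N)$. Since $N/j\le2+4N/(n\alpha)$,
\[
\frac{z(A,j)}{\bar z}=O\Big(\frac Nk+\frac{k\log k}{n}\cdot\frac Nj\Big)=O\Big(\alpha^\lambda+\big(k^{-\gamma}+k^{1-\lambda-2\gamma}\big)\log k\Big)=o(1).
\]
In particular $\bar z\to\infty$, and by Chebyshev's inequality the test rejects with probability $1-o(1)$. All these estimates are uniform in $P$. \qed

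\subsubsection{Proof of Lemma~\ref{lem:rect}}

Suppose that there are no such sets. Let $f\ge0$ have mean one, so that $f\le k$. Put $\cE=\Ent f$, $M=k^c$ and $J=\lceil\log_2k\rceil$. Let $f_0=f\mathbf 1\{f\le M\}$, and for $1\le j\le J$ let
\[
M_j=2^jM,\qquad A_j=\{M_j/2<f\le M_j\},\qquad f_j=f\mathbf 1_{A_j},\qquad w_j=\E f_j .
\]
Write $w=\sum_{j\ge1}w_j\le1$, $g_j=Tf_j$ and $h=\sum_{j\ge1}g_j$. Then $Tf=g_0+h$. From $\phi(u)\ge u(\log u-1)$ we get
\begin{equation}\label{eq:w}
w\le\frac{\cE}{\log M-1},\qquad\sum_{j\ge1}w_j\log M_j\le\cE+2w .
\end{equation}
By \eqref{eq:phi}, $\Var f_0\le\E(f_0-1)^2\le2M\cE+w$. Since $\mCor(P)\le1/M$,
\begin{equation}\label{eq:g0}
\E(g_0-1)^2\le M^{-2}\Var f_0+w^2\le2\cE/M+2w .
\end{equation}

Next, for $u,v\ge0$,
\begin{equation}\label{eq:split}
\phi(u+v)\le2(u-1)^2+v\log_+v+2v .
\end{equation}
Indeed, convexity and \eqref{eq:phi} give $\phi(u+v)\le(u-1)^2+v\log(u+v)$. If $u\le\max\{v,2\}$, the last term is at most $v\log_+v+v\log3$. Otherwise it is at most $v\log4+u\log(u/2)\le2v+(u-1)^2$. Also, convexity of $v\log_+v$ gives
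\begin{equation}\label{eq:h}
h\log_+h\le\sum_{j\ge1}g_j\log_+g_j+h\log J .
\end{equation}

Fix $j\ge1$ with $A_j$ nonempty, and let $B_j=\{g_j>M_j^\lambda\}$. By Markov's inequality, $p_x(A_j)\le1/M$ and
\[
p_y(B_j)\le w_j/M_j^\lambda\le(w_j/M_j)^\lambda\le p_x(A_j)^\lambda .
\]
Our assumption therefore forces $\Prob(Y\in B_j\mid X\in A_j)<\kappa$. Hence $\E[g_j\mathbf 1_{B_j}]\le\kappa M_jp_x(A_j)\le2\kappa w_j$. As $g_j\le M_j$,
\[
\E[g_j\log_+g_j]\le(\lambda+2\kappa)\,w_j\log M_j .
\]
Combining this with \eqref{eq:w}--\eqref{eq:h} gives
\[
\Ent(Tf)\le\Big(\lambda+2\kappa+\frac4M+\frac{\log J+8}{\log M-1}\Big)\cE .
\]
Since $\lambda+2\kappa<b$, this contradicts $s(P)\ge b$ for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We write the entropy lost in the channel as an average of $d$. We then replace $d$ by a smaller function whose averages are controlled by the spectral norm.

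For $f,g>0$, direct expansion gives $\E\,d(f(X),g(Y))=\Ent f-\Ent(Tf)+\E\,d(Tf,g)$. Consequently
\begin{equation}\label{eq:var}
\E\,d(f,g)\ge(1-s)\Ent f,\qquad\E\,d(f,Tf)=\Ent f-\Ent(Tf).
\end{equation}
Suppose that $\E f=1$ and $0<\delta\le1/2$, and let $g=\max\{Tf,\delta\}$. Then
\begin{equation}\label{eq:floor}
\E\phi(g)\le\Ent f,\qquad\E\,d(f,g)\le\Ent f-\Ent(Tf)+7\delta\Ent f .
\end{equation}
The first bound holds because $\phi(g)\le\phi(Tf)$. The second holds because $\partial_vd(u,v)\le1$ and $\Prob(Tf<\delta)\le\Ent(Tf)/\phi(1/2)\le7\Ent f$. We also have
\begin{equation}\label{eq:point}
d(1,v)\le\phi(v)/\delta,\qquad d(u,v)\le2\phi(u)+2\phi(v)/\delta\qquad(v\ge\delta).
\end{equation}
In the first inequality, both sides vanish to first order at $v=1$, and the second derivatives satisfy $1/v^2\le1/(\delta v)$. For the second, write $d(u,v)=\phi(u)+d(1,v)+(u-1)\log(1/v)$. By Young's inequality $ut\le\phi(u)+e^t-1$, the last term is at most $\phi(u)+\phi(v)/v$.

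The smaller function is the pointwise form of the skew divergence \cite{Lee},
\[
d_\tau(u,v)=d\big(u,\ \tau u+(1-\tau)v\big),\qquad0<\tau<1 .
\]
Since $d$ is convex in its second argument, $0\le d_\tau\le d$.

\begin{Lemma}\label{lem:skew}
Let $u,v>0$.
\begin{enumerate}
\item[(a)] If $K\ge1/\tau$ and $u\le Kv$, then $d_\tau(u,v)\ge\theta\,d(u,v)$, where $\theta=(\log(1/\tau)-2)/\log K$.
\item[(b)] There are functions $F_t,G_t$, depending only on $t$ and $\tau$, such that
\[
d_\tau(u,v)=d_\tau(u,1)+d_\tau(1,v)+\int_0^\infty F_t(u)G_t(v)\,dt,
\]
with $\int_0^\infty F_t(u)^2dt\le\phi(u)/\tau$ and $\int_0^\infty G_t(v)^2dt\le2\phi(v)$.
\end{enumerate}
\end{Lemma}

Let $L=\log k$ and $\eta=k^{-\gamma/2}$. If $\eta>L^{-2}$, then $\gamma<4\omega_k$ and the theorem is trivial. Otherwise put
\[
\delta=1/L,\qquad\tau=\eta^2L^2\in[1/k,\,L^{-2}],\qquad K=2kL .
\]
Let $f>0$ be nonconstant with $\E_Qf=1$. Put $\cE=\Ent_Qf$ and $g=\max\{T_Qf,\delta\}$. Since $q_x\ge1/(2k)$, we have $f(x)\le2k\le Kg(y)$ for all $x,y$. By closeness of the marginals and \eqref{eq:floor}, both $\E_P\phi(f)$ and $\E_P\phi(g)$ are at most $2\cE$.

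We compare the averages of the three terms in Lemma~\ref{lem:skew}(b) under $P$ and $Q$. For the first two terms we use closeness of the marginals and \eqref{eq:point}. For the integral we apply \eqref{eq:close} at each $t$, and then the Cauchy--Schwarz inequality in $t$. This gives
\[
\big|\E_Qd_\tau(f,g)-\E_Pd_\tau(f,g)\big|\le2\eta(1+L)\,\cE+2\eta\sqrt{2/\tau}\;\cE\le7\cE/L .
\]
Now use, in order, \eqref{eq:floor}, the bound $d\ge d_\tau$ with the last display, Lemma~\ref{lem:skew}(a), and \eqref{eq:var}:
\begin{align*}
\cE-\Ent_Q(T_Qf)&\ge\E_Qd(f,g)-7\cE/L\\
&\ge\E_Pd_\tau(f,g)-14\cE/L\\
&\ge\theta\,\E_Pd(f,g)-14\cE/L\\
&\ge\theta\,(1-s(P))\Ent_Pf-14\cE/L .
\end{align*}
Here $\theta\ge0$ because $\tau\le L^{-2}$. The formula $\Ent f=\min_c\E\,d(f,c)$ gives $\Ent_Pf\ge\cE/(1+\eta)$. Dividing by $\cE$ and taking the infimum over $f$,
\[
1-s(Q)\ge\frac{\gamma L-2\log L-2}{(1+\eta)(L+\log(2L))}\,(1-s(P))-\frac{14}L\ge\gamma(1-s(P))-C\omega_k .
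\]
This proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lem:skew}}

(a) By homogeneity we may take $v=1$. The function $\psi(u)=d_\tau(u,1)$ satisfies $\psi(1)=\psi'(1)=0$, and
\[
\frac{\psi''(u)}{\phi''(u)}=\frac{(1-\tau)^2}{(\tau u+1-\tau)^2}
\]
is strictly decreasing. Let $\theta_0=\psi(K)/\phi(K)$ and $h=\psi-\theta_0\phi$. Then $h(1)=h'(1)=h(K)=0$, so by Rolle's theorem $h''$ vanishes at some $u_0\in(1,K)$. Thus $h$ is convex on $(0,u_0]$ and concave on $[u_0,K]$. It is nonnegative on the first interval because its tangent at $1$ is zero. It is nonnegative on the second because it is nonnegative at both ends.

It remains to check that $\theta_0\ge\theta$. Since $\tau K+1-\tau\le2\tau K$, we have $\psi(K)\ge K(\log(1/\tau)-2)$. Also $\psi(K)\ge0$ and $\phi(K)\le K\log K$, and the claim follows.

(b) Let $c=\tau u+(1-\tau)v$. Up to a function of $u$ plus a function of $v$, the quantity $d_\tau(u,v)$ equals
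\[
-u\log c=\int_0^\infty u\,(e^{-tc}-e^{-t})\,\frac{dt}t .
\]
Take the alternating sum over the points $(u,v),(u,1),(1,v),(1,1)$, and note that $d_\tau(1,1)=0$. This gives the decomposition, with
\[
F_t(u)=ue^{-\tau tu}-e^{-\tau t},\qquad G_t(v)=\frac{e^{-(1-\tau)tv}-e^{-(1-\tau)t}}t .
\]
By \eqref{eq:phi},
\[
\int_0^\infty F_t(u)^2dt=\frac1\tau\Big(\frac u2-\frac{2u}{u+1}+\frac12\Big)=\frac{(u-1)^2}{2\tau(u+1)}\le\frac{\phi(u)}\tau .
\]
If $\lambda_i>0$ and $\sum_ic_i=\sum_ic_i\lambda_i=0$, integration by parts and Frullani's formula give $\int_0^\infty t^{-2}\sum_ic_ie^{-\lambda_it}\,dt=\sum_ic_i\lambda_i\log\lambda_i$. Therefore
\begin{align*}
\int_0^\infty G_t(v)^2dt&=(1-\tau)\big[2v\log(2v)-2(1+v)\log(1+v)+2\log2\big]\\
&=2(1-\tau)\Big[\phi(v)-2\phi\Big(\frac{1+v}2\Big)\Big]\le2\phi(v).
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R$, and suppose that $\sum_i\E Z_iZ_i^{\mathsf T}$ and $\sum_i\E Z_i^{\mathsf T}Z_i$ have norm at most $\sigma^2$. Then
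\[
\Prob\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\]
Let $W_i$ be the matrix whose only nonzero entry is $(p_x(X_i)p_y(Y_i))^{-1/2}\le k$, in position $(X_i,Y_i)$. The matrix $\E W_iW_i^{\mathsf T}$ is diagonal with entries $\sum_yp_{y|x}(y|x)/p_y(y)\le k$, and the same bound holds for $\E W_i^{\mathsf T}W_i$. Take $Z_i=W_i-\E W_i$, $R=2k$, $\sigma^2=nk$ and $t=n\eta$. Then \eqref{eq:close} fails for $Q=\hat P$ with probability at most $2k\exp(-n\eta^2/(4k))$. By the Chernoff bound, each of the at most $2k$ marginal conditions fails with probability at most $2\exp(-n\eta^2/(3k))$.

Suppose that $\hat P$ is $\eta$-close to $P$. By Weyl's inequality, the second singular value of $[\hat P/\sqrt{p_xp_y}\,]$ is within $\eta$ of $\mCor(P)$. By closeness of the marginals, it lies between $(1-\eta)\mCor(\hat P)$ and $(1+\eta)\mCor(\hat P)$. \qed

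\subsection{Proof of Theorem~\ref{thm:plugin}}

Let $L=\log k$ and $\eta=4\sqrt{k\log n/n}$. Since $\log n/n$ is decreasing and $n\ge k^{1+\gamma}$, we have $\eta^2\le32Lk^{-\gamma}\le32L^{-5}$ for large $k$. In particular $\eta\le1/L$. By Proposition~\ref{prop:sample}, $\hat P$ is $\eta$-close to $P$ except with probability $6n^{-3}$. The upper bound follows from Theorem~\ref{thm:stable}, applied with exponent $\gamma-\log(32L)/L\in[0,1]$.

For the lower bound, assume $s(P)>0$ and let $\delta=1/L$. Fix $f>0$ with $\E_Pf=1$, $\cE=\Ent_Pf>0$ and $\Ent_P(T_Pf)\ge(s(P)-\delta)\cE$. Let $g=\max\{T_Pf,\delta\}$ and $\xi=d(f(X),g(Y))/\cE$. By \eqref{eq:floor},
\[
\E_P\xi\le1-s(P)+8\delta\le2 .
\]
Every value of $X$ and of $Y$ has probability at least $1/k$, so $\phi(f)\le k\cE$ and $\phi(g)\le k\cE$ everywhere. By \eqref{eq:point}, $0\le\xi\le4kL$, and hence $\Var_P\xi\le8kL$. Bernstein's inequality gives $\E_{\hat P}\xi\le\E_P\xi+\delta$, except with probability $\exp(-n/(20kL^3))\le n^{-3}$. When both good events occur, \eqref{eq:var} yields
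\[
(1-s(\hat P))(1-\eta)\cE\le(1-s(\hat P))\Ent_{\hat P}f\le\E_{\hat P}d(f,g)\le(1-s(P)+9\delta)\cE .
\]
Thus $s(\hat P)\ge s(P)-9\delta-\eta\ge s(P)-10/L$. The total failure probability is at most $7n^{-3}\le n^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:consistent}}

Let $F$ be the distribution function of $X$. Breaking ties at random amounts to replacing $X$ by $U=F(X-)+\zeta\,(F(X)-F(X-))$, where $\zeta$ is an independent uniform variable. Then $U$ is uniform on $[0,1]$, and $X$ is almost surely a function of $U$ \cite{Rus}. The same applies to $Y$. By data processing in both directions, $s$ is unchanged. So we may assume that both marginals are uniform on $[0,1]$.

Write $k=k_n$. The length of a bin is distributed as the $r$-th of $n$ uniform order statistics, for some $r$ with $|r-n/k|\le2$. By Chernoff bounds, except with probability $O(ke^{-cn/k})$ for a universal $c>0$, every bin has length in $[1/(2k),2/k]$ and contains between $n/(4k)$ and $4n/k$ of the last $n$ samples. Since $\beta<1$, these probabilities are summable. So almost surely these bounds hold for all large $n$.

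Let $P_n$ be the law of the pair of bin labels, given the first $n$ samples. When the lengths are as above, $P_n\in\cP_{2k}$. Apply Theorem~\ref{thm:plugin} conditionally on the first $n$ samples, and then the Borel--Cantelli lemma. Almost surely,
\begin{equation}\label{eq:sandwich}
s(P_n)-o(1)\le\hat s_n\le s(P_n)+(1-\gamma)(1-s(P_n))+o(1),
\end{equation}
where $\gamma=1$ if $\beta\le1/2$, and $\gamma=1/\beta-1$ otherwise.

We claim that $s(P_n)\to s$. Data processing gives $s(P_n)\le s$. Let $\Pi_n$ and $\Pi'_n$ be the operators that average over the bins of the two axes. The bin lengths tend to zero, so these contractions converge strongly to the identity on $L^1[0,1]$. Hence, for any density $f$ with $0<\Ent f<\infty$, we have $\Pi'_nT\Pi_nf\to Tf$ in $L^1$. Moreover,
\[
\E\phi(\Pi'_nT\Pi_nf)\le s(P_n)\Ent(\Pi_nf)\le s(P_n)\Ent f .
\]
Fatou's lemma, applied along almost everywhere convergent subsequences, gives $\Ent(Tf)\le\liminf_ns(P_n)\Ent f$. Taking the supremum over $f$ proves the claim. With \eqref{eq:sandwich}, this proves (a), and all of (b) except the lower bound $2-1/\beta$.

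For that bound, let $\beta>1/2$ and take $r_x$ to be the point mass at one row of the empirical table. Then $D(r_x\|\hat p_x)\le\log(4k)$. The row meets at most $4n/k$ columns, each of empirical probability at most $4/k$, so $D(r_y\|\hat p_y)\ge\log(k^2/(16n))$. Therefore
\[
\hat s_n\ge\frac{\log(k^2/(16n))}{\log(4k)}\to2-\frac1\beta .
\]
This completes the proof. \qed

\end{document}
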